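# EXACT CONDITIONS FOR THE LAWS OF LARGE NUMBERS IN FINITE-STATE ANNEALING WITH MONOTONE COOLING

Claude

*Autonomous unpublished manuscript*

We give necessary and sufficient conditions for the weak and for the strong law of large numbers for simulated annealing on a finite set, valid whenever the temperature tends monotonically to zero. They apply to irreducible kernels whose entries are rational functions of exponentials of the inverse temperature, in particular to the Gibbs sampler and the Metropolis dynamics. We also decide convergence for each single function, allowing random limits. In an iterated-logarithm window of schedules, where the weak law holds and the strong law fails, we find the almost sure set of limit points of the empirical distribution.

simulated annealing * time-inhomogeneous Markov chains * law of large numbers * limit points

## 1. Introduction

Let $E$ be a finite set, $U$ an energy function on $E$, $G$ its set of global minima, and $\pi_\infty$ the uniform distribution on $G$. Let $P_\beta$ be a sweep of the Gibbs sampler or a Metropolis step at inverse temperature $\beta\ge0$; cf. Section 4. By a *schedule* we mean any nondecreasing sequence $\beta(n)\to\infty$. Consider the Markov chain which has an arbitrary initial distribution and moves from $X_{n-1}$ to $X_n$ according to $P_{\beta(n)}$, and put

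$$L_n:=\frac1n\sum_{i=0}^{n-1}\delta_{X_i}.$$

Writing $\nu f$ for $\int f\,d\nu$, we ask when

$$L_nf\to\pi_\infty f\quad\text{for all } f:E\to\mathbb R \tag{1.1}$$

holds in probability (*weak law*) or almost surely (*strong law*).

Gantert (1990) considered the Gibbs sampler on $N$ sites with $\beta(n)=\gamma\log n$. She proved the weak law for $\gamma<\gamma_0$ and the strong law for $\gamma<\frac12\gamma_0$, where $\gamma_0=1/(N\Delta)$ and $\Delta$ is the largest single-site oscillation of $U$.

Sharper results involve two barriers, defined in (2.6) below: the largest climb $d$ needed to reach $G$ from outside, and the largest climb $g$ needed to pass between two points of $G$. Miclo (1995a) obtained the strong law in continuous time for logarithmic schedules with $\gamma\max(d,g)<1$, and Miclo (1998) studied occupation times of more general low-temperature processes. These two papers are the closest to ours. We quote them from memory, and the second may contain cases of our criteria for smooth schedules.

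Relative frequencies were also studied by Hannig, Chong and Kulkarni (2006). For nonreversible chains, Benaïm, Bravo and Faure (2026) prove the strong law for regular schedules with $e^{-\beta(n)}$ of order $n^{-\gamma}$ and $2\gamma\max(d,g)<1$. For kernels $I+p_n(q+o(1))$ with $q$ an irreducible generator and $p_n$ decreasing, Bouguet and Cloez (2018) prove the weak law if $np_n\to\infty$ and the strong law if $\sum 1/(n^2p_n)<\infty$. They note that this leaves the strong law for $p_n=(\log n)/n$ undecided.

For $r\ge0$ consider the conditions

$$\sum_n e^{-r\beta(n)}=\infty, \tag{H$_r$}$$

$$\lim_n\, ne^{-r\beta(n)}=\infty, \tag{W$_r$}$$

$$\sum_k\exp\big(-\varepsilon\,2^ke^{-r\beta(2^k)}\big)<\infty\quad\text{for all }\varepsilon>0. \tag{S$_r$}$$

Condition $(\mathrm H_d)$ is the criterion of Hajek (1988) for $\mathbb P[X_n\in G]\to1$. The series in $(\mathrm S_r)$ resembles that of Prokhorov (1959) for independent summands. We show that, for every schedule,

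$$\text{weak law}\iff(\mathrm H_d)\text{ and }(\mathrm W_g), \tag{1.2}$$

$$\text{strong law}\iff(\mathrm H_d)\text{ and }(\mathrm S_g). \tag{1.3}$$

The schedule may have arbitrary jumps and plateaus. If the global minimum is unique, then $g=0$, and Hajek's condition alone is equivalent to the strong law. For $\beta(n)=\gamma\log n$, each law holds exactly when $\gamma d\le1$ and $\gamma g<1$.

We derive (1.2) and (1.3) from a criterion for the convergence of $L_nf$ for a single $f$, which also covers schedules that violate Hajek's condition. Finally, if $d\le g$, $g>0$ and $ne^{-g\beta(n)}\sim\theta\log\log n$ with $0<\theta<\infty$, we compute the almost sure set of limit points of $L_n$.

## 2. Some estimates for Markov chains with rare transitions

We begin by showing that (1.3) can fail when $\beta(n)\to\infty$ is not monotone.

**Example.** Let $E=\{0,1\}$, $P_\beta(0,1)=e^{-2\beta}$ and $P_\beta(1,0)=e^{-\beta}$. With the definitions below, $G=\{0\}$, $d=1$ and $g=0$.

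We build $\beta(n)$ in stages $j=2,3,\dots$. In stage $j$, keep $\beta=\log j$ up to a time $t_j\ge j$ so large that $X_{t_j}=1$ has probability at least $1/(2j)$, whatever the state at the start of the stage. Then keep $\beta=\log(2t_j)$ up to time $2t_j$. Both $(\mathrm H_1)$ and $(\mathrm S_0)$ hold. But given the earlier stages, the event $X_{t_j}=\dots=X_{2t_j}=1$ has probability at least $1/(4j)$. It therefore occurs infinitely often, and $\limsup L_n(1)\ge\frac12$ almost surely.

We now describe the general setting. Let $\mathscr H$ be the field of germs at $\beta=\infty$ of quotients of finite sums $\sum a_je^{-b_j\beta}$ with real $a_j,b_j$. A nonzero element has the form $ae^{-b\beta}(1+O(e^{-\delta\beta}))$ with $a\neq0$ and $\delta>0$. Since $\mathscr H$ is closed under differentiation, its elements are eventually monotone (cf. Hardy, 1910). For bounded $\varphi\in\mathscr H$ this gives

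$$\sum_{i\ge m}|\varphi(\beta(i+1))-\varphi(\beta(i))|\le Ke^{-\delta\beta(m)}\qquad(m\ge m_0). \tag{2.1}$$

*In Sections 2 and 3, $(P_\beta)$ is any family of irreducible kernels on $E$ with entries in $\mathscr H$, and $\beta(n)$ is any schedule.* Neither reversibility nor aperiodicity is assumed. By Cramer's rule, the invariant distribution $\pi_\beta$ and all hitting probabilities of $P_\beta$ have entries in $\mathscr H$.

We abbreviate $P_{\beta(i)},\pi_{\beta(i)},\dots$ to $P_i,\pi_i,\dots$. The positive constants $K,\delta$ may change from line to line. We take $m_0$ so large that the finitely many elements of $\mathscr H$ in use are monotone and of constant sign from $\beta(m_0)$ on. We write $\mathbb P$ for the law of the inhomogeneous chain, $(\mathscr F_n)$ for its filtration, and $\mathbb P_{m,x}$ for its law when started from $x$ at time $m$. Put

$$T_{m,n}:=\sum_{m\le i<n}\delta_{X_i}.$$

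Define $U$ and $w>0$ by $\pi_\beta(x)\sim w(x)e^{-\beta U(x)}$, so that $\min U=0$. The *bottom* $B(A)$ of a nonempty set $A$ is the set of minimizers of $U$ in $A$. Let $\pi^A$ be the probability measure on $B(A)$ proportional to $w$. We set $G:=B(E)$ and $\pi_\infty:=\pi^E$.

Let $\mathbf P^\beta_z$ be the law of the homogeneous chain with kernel $P_\beta$. Let $\tau_A$ and $\tau_A^+$ be its first times $\ge0$ and $\ge1$ in $A$. For $x\ne y$ put

$$c_\beta(x,y):=\mathbf P_x^\beta[\tau_y<\tau_x^+],\qquad h^{xy}_\beta(z):=\mathbf P^\beta_z[\tau_y<\tau_x].$$

Then

$$P_\beta h_\beta^{xy}-h_\beta^{xy}=c_\beta(x,y)1_x-c_\beta(y,x)1_y. \tag{2.2}$$

We use two standard facts on irreducible chains (Aldous and Fill, 2002, Chapter 2). An excursion from $x$ visits $z$ on average $\pi_\beta(z)/\pi_\beta(x)$ times, and

$$\pi_\beta(x)c_\beta(x,y)=\big(\mathbf E_x^\beta\tau_y+\mathbf E^\beta_y\tau_x\big)^{-1}=\pi_\beta(y)c_\beta(y,x). \tag{2.3}$$

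Define $\Phi(x,y)$ by requiring that (2.3) be of exact order $e^{-\beta\Phi(x,y)}$, and put $\Phi(x,x):=U(x)$. Mean hitting times satisfy the triangle inequality, so

$$U(x)\le\Phi(x,y)=\Phi(y,x)\le\max\{\Phi(x,z),\Phi(z,y)\}. \tag{2.4}$$

With $D(x,y):=\Phi(x,y)-U(x)$ we have

$$c_\beta(x,y)\sim\text{const}\cdot e^{-\beta D(x,y)}\qquad(x\ne y). \tag{2.5}$$

The barriers of the introduction are

$$d:=\max_{x\in E}\min_{y\in G}D(x,y),\qquad g:=\max_{x,y\in G}D(x,y). \tag{2.6}$$

For $r\ge0$ let $C_r(x):=\{y:D(x,y)\le r\}$. We call $x$ *$r$-stable*, and $C_r(x)$ an *$r$-well*, if $x\in B(C_r(x))$. By (2.4), an $r$-well $C$ equals $C_r(y)$ for every $y\in B(C)$. Two $r$-wells are equal or disjoint. Indeed, if $x,y$ are $r$-stable, $U(y)\le U(x)$ and their wells meet, then $y\in B(C_r(x))$ by (2.4).

For an $r$-well $C$ and $s\le r$ put

$$\mathscr W_s(C):=\{C_s(y):y\in B(C)\}.$$

These are $s$-wells whose bottoms partition $B(C)$. Hence $\pi^C$ is a convex combination of the measures $\pi^A$, $A\in\mathscr W_s(C)$.

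Monotonicity of the schedule gives $(\mathrm S_r)\Rightarrow(\mathrm W_r)\Rightarrow(\mathrm H_r)$. Each condition holds for $r=0$ and is preserved when $r$ decreases. Among the finitely many values of $D$, let

$$r_S\le r_W\le r_H$$

be the largest ones satisfying $(\mathrm S_r)$, $(\mathrm W_r)$ and $(\mathrm H_r)$, respectively.

The first lemma applies the usual Poisson equation method to one pair of states. The resulting bound involves only the barrier between these two states.

**Lemma 1.** *Let $x\ne y$, $U(y)\le U(x)$, $a:=\lim\pi_\beta(x)/\pi_\beta(y)$ and $v:=1_x-a1_y$. For each $\eta>0$ there are $K,\varepsilon>0$ such that for all $z$ and $0\le m<n$,*

$$\mathbb P_{m,z}\Big[\max_{m\le l\le n}|T_{m,l}v|>\eta n\Big]\le K\exp\big(-\varepsilon ne^{-D(x,y)\beta(n)}\big).$$

**Proof.** Let $u_i:=h_i^{xy}/c_i(x,y)$ and $b:=e^{D(x,y)\beta(n)}\ge1$. By (2.2) and (2.3), there is $m_1\ge m_0$ such that $\|P_iu_i-u_i-v\|_\infty\le\eta/8$ for $i\ge m_1$. For $m_1\le i\le n$, each coordinate of $u_i$ is monotone in $i$ and lies in $[0,Kb]$. Thus for $\max(m,m_1)\le s<t\le n$ the sum

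$$\sum_{i=s+1}^t\big(u_i(X_i)-u_i(X_{i-1})\big)=u_t(X_t)-u_s(X_s)-\sum_{i=s+1}^t(u_i-u_{i-1})(X_{i-1})$$

is bounded in absolute value by $K_0b$, for some constant $K_0>0$. Conditioning on $\mathscr F_s$ gives

$$\big|\mathbb E_{m,z}[T_{s,t}v\mid\mathscr F_s]\big|\le K_0b+\eta(t-s)/8.$$

Cut time from $\max(m,m_1)$ on into blocks of length $\ell:=\lceil8K_0b/\eta\rceil$. At most $n/\ell$ blocks are completed by time $n$, and the absolute conditional means of their sums add up to at most $\eta n/4$. The centred block sums are martingale differences bounded by $2\ell\|v\|_\infty$. By the maximal Azuma–Hoeffding inequality, the probability that one of their partial sums exceeds $\eta n/4$ in absolute value is at most

$$2\exp\big(-\eta^2n/(128\,\ell\,\|v\|_\infty^2)\big).$$

The initial segment and an incomplete block contribute at most $(m_1+\ell)\|v\|_\infty$. This is below $\eta n/2$ once $n/b$ exceeds a constant. For smaller $n/b$ the claim holds by enlarging $K$. □

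**Lemma 2.** *For $m_0\le m\le n$ and $x\in E$,*

$$\mathbb P_{m,x}[U(X_n)>U(x)]\le Ke^{-\delta\beta(m)}.$$

**Proof.** Put $\nu_i:=\pi_i/\pi_i(x)$. For $a>0$ and probability measures with $\mu_{i+1}=\mu_iP_{i+1}$, let

$$F_i(a):=\sum_z(\mu_i(z)-a\nu_i(z))^+.$$

We have $\mu_{i+1}-a\nu_{i+1}=(\mu_i-a\nu_{i+1})P_{i+1}$, and a kernel does not increase the mass of the positive part of a signed measure. Since $\mu_i\le1$, it follows that

$$F_{i+1}(a)\le F_i(a)+\sum_z\big|(1\wedge a\nu_{i+1}(z))-(1\wedge a\nu_i(z))\big|. \tag{2.7}$$

The germs $1\wedge a\nu_\beta(z)$ are bounded elements of $\mathscr H$. Take $a=1$ and $\mu_m=\delta_x$. Then $F_m(1)=0$, so $F_n(1)\le Ke^{-\delta\beta(m)}$ by (2.1). Finally, $\mu_n(z)\le F_n(1)+\nu_n(z)$, and $\nu_n(z)\le Ke^{-\delta\beta(m)}$ whenever $U(z)>U(x)$. □

Let $R$ be the random set of states visited infinitely often. The next lemma shows that monotonicity excludes the behaviour seen in the example.

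**Lemma 3.** *We have $\mathbb P[X_n\in B(R)]\to1$, and $L_n(B(R))\to1$ almost surely.*

**Proof.** Let $u$ be a value of $U$, let $V:=\{U\le u\}$, and let $\Omega_V$ be the event that $V$ is visited infinitely often. Since $X_n\in R$ eventually, it suffices to show that $\mathbb P[\Omega_V,X_n\notin V]\to0$ and that $L_n(V)\to1$ a.s. on $\Omega_V$.

If $\sigma$ is the first visit to $V$ from time $m\ge m_0$ on, Lemma 2 gives

$$\mathbb P[\Omega_V,X_n\notin V]\le\mathbb P[n<\sigma<\infty]+Ke^{-\delta\beta(m)}.$$

Letting $n\to\infty$ and then $m\to\infty$ proves the first assertion.

For the second, fix $\eta\in(0,1)$. Let $Y_k$ be the fraction of the interval $I_k:=[2^{k-1},2^k)$ spent outside $V$. With $\bar D:=1+\max D$, call $k\ge1$ *warm* if $e^{\bar D\beta(2^k)}\le2^{k/2}$, and *cold* otherwise. Lemma 1 with $x\notin V$, $y\in G$ and $a=0$ shows that $\mathbb P[Y_k>\eta]$ is summable over the warm $k$.

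It remains to treat an infinite sequence $k_1<k_2<\cdots$ of cold indices. The inverse temperature at the beginning of $I_{k_j}$ satisfies

$$\beta(2^{k_j-1})\ge\beta(2^{k_{j-1}})\ge(j-1)\frac{\log2}{2\bar D}.$$

Let $\Gamma_j$ be the event that $V$ is visited during $I_{k_j}$. Lemma 2 at the first such visit and Markov's inequality give, for large $j$,

$$\mathbb P[\Gamma_j,\,Y_{k_{j+1}}>\eta]\le K\eta^{-1}\exp\big(-\delta\beta(2^{k_j-1})\big),$$

which is summable. Hence almost surely, for all large $j$, the event $\Gamma_j$ implies $Y_{k_{j+1}}\le\eta$, which in turn implies $\Gamma_{j+1}$.

By the first assertion, $\mathbb P[\Omega_V\setminus\Gamma_j]\to0$, so infinitely many $\Gamma_j$ occur a.s. on $\Omega_V$. By induction, $Y_{k_j}\le\eta$ for all large $j$. As $\eta$ was arbitrary, $Y_k\to0$ and $L_n(V)\to1$ a.s. on $\Omega_V$. □

**Lemma 4.** *Let $A=C_r(x)\ne E$, and let $r'$ be the smallest value of $D$ above $r$. For $m_0\le m\le n$,*

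$$\mathbb P_{m,x}[X_m,\dots,X_n\in A]\ge\exp\Big(-K\sum_{i=m+1}^ne^{-r'\beta(i)}\Big).$$

**Proof.** Put $\psi_\beta(z):=\mathbf P_z^\beta[\tau_x<\tau_{E\setminus A}]$, which vanishes off $A$. For $z\in A\setminus\{x\}$ and $y\notin A$, (2.4) gives $\Phi(z,y)>\Phi(z,x)$. Decomposing into excursions from $z$, we get

$$\mathbf P^\beta_z[\tau_y<\tau_x]\le c_\beta(z,y)/c_\beta(z,x)\to0.$$

Thus $\psi_\beta\to1$ on $A$. Being eventually monotone and at most $1$, $\psi_\beta$ is eventually nondecreasing.

On $A$ we have $P_\beta\psi_\beta=\psi_\beta-\kappa_\beta1_x$, where

$$\kappa_\beta:=\mathbf P_x^\beta[\tau_{E\setminus A}<\tau_x^+]\le\sum_{y\notin A}c_\beta(x,y)\le Ke^{-r'\beta}.$$

Hence $P_i\psi_i\ge(1-\kappa_i)\psi_{i-1}$, and by induction

$$\mathbb E_{m,x}[\psi_n(X_n);\,X_m,\dots,X_n\in A]\ge\prod_{i=m+1}^n(1-\kappa_i).$$

We may assume $\kappa_i\le\frac12$ for $i\ge m_0$, and the claim follows. □

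The following description of $R$ and of the limit in distribution belongs to the classical theory; see Hajek (1988), Chiang and Chow (1989), Tsitsiklis (1989) and Miclo (1995b). We prove it in the form needed here.

**Proposition 1.** *Almost surely $R$ is an $r_H$-well, and $\mathbb P[R=C]>0$ for each $r_H$-well $C$. There is an integer $p\ge1$ such that for each such $C$, each $x\in B(C)$ and each event $\Gamma$,*

$$\frac1p\sum_{i=n}^{n+p-1}\mathbb P[\Gamma,X_i=x]\to\pi^C(x)\,\mathbb P[\Gamma,R=C]. \tag{2.8}$$

**Proof.** We use a consequence of summation by parts. Suppose that $t_i>0$ is asymptotic to a nonincreasing sequence, that $\sum t_i=\infty$, and that a bounded sequence $b_i$ has Cesàro limit $b$. Then

$$\sum_{i\le n}t_ib_i\Big/\sum_{i\le n}t_i\to b. \tag{2.9}$$

For $x\ne y$, (2.1) and (2.2) give

$$h_n^{xy}(X_n)=M_n+Z_n+\sum_{m_0<i\le n}\big(c_i(x,y)1_x-c_i(y,x)1_y\big)(X_{i-1}), \tag{2.10}$$

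where $M$ is a martingale with bounded increments and $Z_n$ is uniformly bounded and convergent. Such a martingale converges a.s. on the event that it is bounded above or below.

If $D(x,y)>r_H$, then $\sum c_i(x,y)<\infty$. So $M$ is bounded below and converges. By (2.10), the series $\sum c_i(y,x)1_y(X_{i-1})$ converges, and hence so does $h_n^{xy}(X_n)$. Therefore $x$ and $y$ cannot both lie in $R$. This shows that $R\subseteq C_{r_H}(x)$ for all $x\in R$.

On $\{y\notin R\}$, $M$ is bounded above and converges, so $\sum c_i(x,y)1_x(X_{i-1})<\infty$ for every $x\ne y$. On the other hand, by Lemma 3 and (2.9), almost surely some $x\in B(R)$ satisfies

$$\sum_i e^{-r_H\beta(i)}1_x(X_{i-1})=\infty.$$

For this $x$ we get $C_{r_H}(x)\subseteq R$. Thus $R$ is an $r_H$-well.

Let $C$ be an $r_H$-well and $x\in B(C)$. The kernels $P_i$, $i\ge m_0$, have a common irreducible graph, so $\mathbb P[X_m=x]>0$ for some $m\ge m_0$. By Lemma 4, or trivially if $C=E$, the chain then stays in $C$ forever with positive probability. Since distinct wells are disjoint, $\mathbb P[R=C]>0$.

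By approximation, it suffices to prove (2.8) for $\Gamma\in\mathscr F_m$ with $\mathbb P[\Gamma]>0$. For $n\ge m$, let $\mu_n$ be the law of $X_n$ given $\Gamma$. Let $P_\infty:=\lim P_\beta$, and choose $p$ such that $P_\infty^{pk}$ converges as $k\to\infty$. For fixed $k$,

$$\mu_{n+p}-\mu_n=\mu_{n-pk}\big(P_\infty^{p(k+1)}-P_\infty^{pk}\big)+o(1).$$

Hence $\mu_{n+p}-\mu_n\to0$.

Fix $x\in B(C)$. By (2.7), $F_n(a)$ converges for each $a>0$. States with $U(z)<U(x)$ eventually contribute nothing to $F_n(a)$. Those with $U(z)>U(x)$ contribute $\mu_n(U>U(x))+o(1)$, which converges by Lemma 3. So

$$F(a):=\lim_n\sum_{z:U(z)=U(x)}\big(\mu_n(z)-aw(z)/w(x)\big)^+$$

exists. Passing to subsequences along which $\mu_n$ converges, we see that $F$ is piecewise linear with finitely many corners, and that each positive limit point of $\mu_n(x)$ is a corner. Thus $\mu_n(x)$ has finitely many limit points, and so it converges along each residue class modulo $p$. Let $\bar\mu(x)$ be the mean of these $p$ limits.

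For distinct $x,y\in B(C)$, taking expectations given $\Gamma$ in (2.10) shows that

$$\sum_ic_i(x,y)\Big(\mu_{i-1}(x)-\frac{\pi_i(x)}{\pi_i(y)}\mu_{i-1}(y)\Big)$$

has bounded partial sums. Since $D(x,y)\le r_H$, (2.5) and (2.9) give $\bar\mu(x)/w(x)=\bar\mu(y)/w(y)$. By Lemma 3, $\mu_n(B(C))\to\mathbb P[R=C\mid\Gamma]$, and (2.8) follows. □

## 3. Asymptotic behaviour of the empirical distribution

We can now decide the convergence of $L_nf$ for each $f$.

**Proposition 2.** *Let $f:E\to\mathbb R$, and let $C$ be an $r_H$-well.*

(a) *If $\pi^Af=\pi^Cf$ for all $A\in\mathscr W_{r_S}(C)$, then $L_nf\to\pi^Cf$ a.s. on $\{R=C\}$. Otherwise $L_nf$ diverges a.s. on $\{R=C\}$.*

(b) *If $\pi^Af=\pi^Cf$ for all $A\in\mathscr W_{r_W}(C)$, then $L_nf\to\pi^Cf$ in probability on $\{R=C\}$. Otherwise $L_nf$ has no limit in probability on $\{R=C\}$.*

**Proof.** Let $s:=r_S$ in (a) and $s:=r_W$ in (b). Apply Lemma 1 to the pairs of states in each $B(A)$, $A\in\mathscr W_s(C)$; in case (a), take $n=2^k$ and use the Borel–Cantelli lemma. Together with Lemma 3, this gives

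$$L_n-\sum_{A\in\mathscr W_s(C)}L_n(A)\,\pi^A\to0\quad\text{on }\{R=C\}, \tag{3.1}$$

almost surely in (a) and in probability in (b). The two convergence statements follow.

Suppose now that the numbers $\pi^Af$ are not all equal. Then $s<r_H$. If $s'$ is the next value of $D$ above $s$, then $(\mathrm S_{s'})$ fails in (a) and $(\mathrm W_{s'})$ fails in (b). Let $0<\varepsilon\le1$, let $n_j$ be positive integers with $n_{j+1}\ge2n_j$, and put

$$n_j':=\lfloor(1+\varepsilon)n_j\rfloor,\qquad t_j:=\exp\big(-K\varepsilon n_je^{-s'\beta(n_j)}\big),$$

with $K$ from Lemma 4. We claim that if $\sum t_j=\infty$, then for each $A\in\mathscr W_s(C)$, a.s. on $\{R=C\}$, infinitely many $j$ satisfy

$$X_i\in A\quad\text{for all }n_j+p\le i<n'_j. \tag{3.2}$$

To see this, fix $x\in B(A)$, and let $\xi_j$ be the indicator of a visit to $x$ during $[n_j,n_j+p)$. For $b>0$ and $\Gamma:=\{R=C,\ \sum t_j\xi_j\le b\}$ we have $\sum t_j\mathbb P[\Gamma,\xi_j=1]\le b$. But (2.8) gives

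$$\liminf_j\mathbb P[\Gamma,\xi_j=1]\ge\pi^C(x)\mathbb P[\Gamma].$$

Hence $\mathbb P[\Gamma]=0$, and $\sum t_j\xi_j=\infty$ a.s. on $\{R=C\}$.

Let $\sigma_j$ be the minimum of $n_j+p$ and the time of the first visit to $x$ from $n_j$ on. For large $j$, the event (3.2) lies in $\mathscr F_{\sigma_{j+1}}$, and by Lemma 4 its conditional probability given $\mathscr F_{\sigma_j}$ is at least $t_j\xi_j$. Lévy's conditional Borel–Cantelli lemma proves the claim.

In case (a), take $n_j=2^j$ and $\varepsilon$ so small that $\sum t_j=\infty$. Along the indices satisfying (3.2), relation (3.1) gives

$$n_j'L_{n'_j}f-n_jL_{n_j}f=(n_j'-n_j)\,\pi^Af+o(n_j). \tag{3.3}$$

A limit of $L_nf$ would thus equal $\pi^Af$ for every $A$, which is impossible.

In case (b), take $\varepsilon=1$ and a sequence $n_j$ along which $ne^{-s'\beta(n)}$ is bounded, so that $\inf t_j>0$. Suppose that $L_nf$ converges in probability on $\{R=C\}$. After thinning the sequence, this convergence and (3.1) hold almost surely along $n_j$ and $n_j'$. Since $\mathbb P[R=C]>0$, (3.3) gives the same contradiction. □

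**Corollary.** *The equivalences (1.2) and (1.3) hold for each initial distribution.*

**Proof.** Let $s=r_W$ for the weak law and $s=r_S$ for the strong law. By Propositions 1 and 2, (1.1) holds if and only if $\pi^A=\pi_\infty$ for all $r_H$-wells $C$ and all $A\in\mathscr W_s(C)$. All points of $G$ are $r_H$-stable. The condition therefore says that $g\le s$ and that no point outside $G$ is $r_H$-stable.

The latter clearly holds if $d\le r_H$. Conversely, if it holds, each $x\notin G$ starts a sequence $x=x_0,\dots,x_k\in G$ with decreasing energies and $D(x_i,x_{i+1})\le r_H$. By (2.4), $D(x,x_k)\le r_H$, so $d\le r_H$. Since $d$ and $g$ are values of $D$, the inequalities $d\le r_H$ and $g\le s$ are the stated conditions. □

We turn to the boundary between the two laws. Assume

$$g>0,\qquad d\le g,\qquad ne^{-g\beta(n)}\sim\lambda_n:=\theta\log\log n,\quad0<\theta<\infty. \tag{3.4}$$

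Then $B(R)=G$ almost surely, the weak law holds, and the strong law fails. We describe the limit points through a reduced chain, as is customary in metastability (cf. Landim and Xu, 2016). The passage from large deviations to limit points follows the pattern of Donsker and Varadhan (1977).

Let $s$ be the largest value of $D$ below $g$. Choose one point from the bottom of each of the distinct wells $C_s(x)$, $x\in G$, and call the resulting set $G'$. Write $\pi^a:=\pi^{C_s(a)}$ for $a\in G'$. Distinct $a,b\in G'$ have $D(a,b)=g$. By (2.5), the limits

$$q(a,b):=\pi^a(a)\lim_{\beta\to\infty}e^{g\beta}\,\mathbf P_a^\beta\big[X_{\tau^+_{G'}}=b\big]\qquad(a\ne b)$$

are finite. They are the rates of a generator $q$ on $G'$.

This generator is irreducible. Otherwise some nonempty $G''\subsetneq G'$ is closed for $q$. For $a\in G''$ and $b\in G'\setminus G''$, counting visits during an excursion from $a$ then gives

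$$c_\beta(a,b)\le\sum_{a'\in G''}\frac{\pi_\beta(a')}{\pi_\beta(a)}\mathbf P^\beta_{a'}\big[X_{\tau^+_{G'}}\notin G''\big]=o(e^{-g\beta}),$$

contrary to (2.5).

Let $\Lambda(f)$ be the Perron eigenvalue of $q+\operatorname{diag}(\pi^af)_{a\in G'}$. It is smooth and convex in $f$, and lies between $\min f$ and $\max f$. For $0\le\varepsilon<1$ and $\nu\in\mathbb R^E$ put

$$\Psi_\varepsilon(f):=\int_\varepsilon^1\Lambda(tf)\frac{dt}t,\qquad J_\varepsilon(\nu):=\sup_f\{\nu f-\Psi_\varepsilon(f)\},\qquad J:=J_0. \tag{3.5}$$

**Proposition 3.** *Under (3.4), the set of limit points of $(L_n)$ is almost surely $\{\nu:J(\nu)\le1/\theta\}$.*

**Proof.** *Step 1.* Fix $\varepsilon\in(0,1)$ and $x\in G$, and let $m:=\lfloor\varepsilon n\rfloor$. We show that, for every $f$,

$$\lambda_n^{-1}\log\mathbb E_{m,x}\exp(\lambda_nT_{m,n}f/n)\to\Psi_\varepsilon(f). \tag{3.6}$$

For a function $v$ put

$$\tilde v:=\sum_{a\in G'}\frac{\pi^av}{\pi^a(a)}1_a.$$

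Then $v-\tilde v$ is a linear combination of the functions $1_z$ with $z\notin G$ and $1_z-(w(z)/w(a))1_a$ with $z\in B(C_s(a))$. Fix $\eta>0$, and let $\Omega_n$ be the event that

$$\max_{m\le l\le n}|T_{m,l}(v-\tilde v)|\le\eta n\quad\text{for }v=f\text{ and for }v=1.$$

Since $\beta(n)\sim(\log n)/g$ and $s<g$, Lemmas 1 and 2 give $\mathbb P_{m,x}[\Omega_n^c]=O(n^{-\delta})$.

Let $\phi_t$ be the positive right eigenvector for $\Lambda(tf)$ with sum $1$. It is smooth in $t\in[0,1]$. For $m\le i\le n$ define

$$u_i(z):=\sum_{a\in G'}\mathbf P_z^{\beta(i)}[X_{\tau_{G'}}=a]\,\phi_{i/n}(a).$$

These functions lie between two positive constants, and $\sum_{m<i\le n}\|u_i-u_{i-1}\|_\infty=O(1)$ by (2.1). Off $G'$ we have $P_iu_i=u_i$. At $a\in G'$, with $t=i/n$,

$$(P_iu_i-u_i)(a)=e^{-g\beta(i)}\Big(\frac{(q\phi_t)(a)}{\pi^a(a)}+o(1)\Big),\qquad(q\phi_t)(a)=(\Lambda(tf)-t\pi^af)\,\phi_t(a).$$

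Moreover $e^{-g\beta(i)}\sim\lambda_n/i$ uniformly for $m\le i\le n$. Hence, uniformly in $i$ and on $E$,

$$\log\frac{P_iu_i}{u_i}=\frac{\lambda_n}n\Big(\frac{\Lambda(tf)}t\,\tilde1-\tilde f+o(1)\Big).$$

The variable $W:=\prod_{i=m+1}^nu_i(X_i)/(P_iu_i)(X_{i-1})$ has mean $1$, and

$$\log W=O(1)-\sum_{i=m+1}^n\log\frac{P_iu_i}{u_i}(X_{i-1}).$$

The function $\Lambda(tf)/t$ is smooth in $t$. Summation by parts therefore yields, on $\Omega_n$,

$$\log W=\lambda_n\big(T_{m,n}f/n-\Psi_\varepsilon(f)+O(\eta)+o(1)\big),$$

with deterministic error bounds. Both $W$ and $\exp(\lambda_n(T_{m,n}f/n-\Psi_\varepsilon(f)))$ are everywhere at most $e^{K\lambda_n}=n^{o(1)}$. So $\Omega_n^c$ contributes $o(1)$ to their expectations. Letting $n\to\infty$ and then $\eta\to0$ gives (3.6).

The limit $\Psi_\varepsilon$ is finite and differentiable on $\mathbb R^E$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $T_{m,n}/n$ satisfies under $\mathbb P_{m,x}$ the large deviation principle with speed $\lambda_n$ and rate function $J_\varepsilon$.

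*Step 2.* The function $J$ is nonnegative and vanishes at a subgradient $\nu_0$ of $\Psi_0$ at $0$. Since $\Psi_0(f)\le\max f$, it is finite only on probability measures. We have $\Psi_0(f)=\Psi_\varepsilon(f)+\Psi_0(\varepsilon f)$. The conjugate of a sum of finite convex functions is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Thus

$$J(\nu)=\min\{J_\varepsilon(\nu')+J(\nu''):\nu=\nu'+\varepsilon\nu''\}.$$

For $\alpha\ge0$, each of the sets $\{J\le\alpha\}$ and $\{J_\varepsilon\le\alpha\}$ therefore lies within $\ell^1$-distance $\varepsilon$ of the other. For one inclusion use a minimizer, and for the other take $\nu''=\nu_0$.

*Step 3.* Let $\rho>1$, $n_j:=\lfloor\rho^j\rfloor$ and $m_j:=\lfloor\varepsilon n_j\rfloor$, so that $\lambda_{n_j}\sim\theta\log j$. By Lemma 2, $\mathbb P[X_{m_j}\in G,\,X_{m_{j+1}}\notin G]$ is summable. By Lemma 3, $\mathbb P[X_{m_j}\in G]\to1$. Hence, almost surely,

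$$X_{m_j}\in G\quad\text{for all large }j. \tag{3.7}$$

Let $\alpha>1/\theta$. Given $X_{m_j}\in G$, the probability that $T_{m_j,n_j}/n_j$ has distance at least $\varepsilon$ from $\{J_\varepsilon\le\alpha\}$ is at most $j^{-\theta\alpha+o(1)}$, which is summable. By (3.7) and Step 2, $L_{n_j}$ is eventually within $3\varepsilon$ of $\{J\le\alpha\}$. For $n_j\le n\le n_{j+1}$ we have $\|L_n-L_{n_j}\|_1\le2(\rho-1)+o(1)$. Let $\varepsilon\downarrow0$, $\rho\downarrow1$ and then $\alpha\downarrow1/\theta$ along sequences. Since the level sets of $J$ are closed, almost surely all limit points satisfy $J\le1/\theta$.

Conversely, let $J(\nu)<1/\theta$. Take an integer $\rho\ge2$ and $\varepsilon=1/\rho$, so that $m_j=n_{j-1}$. By Steps 1 and 2, on $\{X_{m_j}\in G\}$,

$$\mathbb P\big[\|T_{m_j,n_j}/n_j-\nu\|_1<2\varepsilon\ \big|\ \mathscr F_{m_j}\big]\ge j^{-\theta J(\nu)+o(1)}.$$

By (3.7) and Lévy's lemma, $\|L_{n_j}-\nu\|_1\le3\varepsilon$ infinitely often. Letting $\rho\to\infty$ shows that $\nu$ is a.s. a limit point. Apply this to a countable dense subset of $\{J<1/\theta\}$. Since $J$ is convex and $J(\nu_0)=0$, this subset is dense in $\{J\le1/\theta\}$. □

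**Example.** Let $X_n\in\{-1,1\}$ change sign at step $n$ with probability $p_n=e^{-\beta(n)}\downarrow0$. This is the coin-turning process of Engländer and Volkov (2018), and $p_n=1/n$ is Künsch's example in Gantert (1990). Here $d=0$ and $g=1$. The strong law holds as soon as $np_n/\log\log n\to\infty$, in particular for $p_n=(\log n)/n$.

For $f(x)=tx$ we find $\Lambda(f)=\sqrt{1+t^2}-1$ and

$$\Psi_0(f)=\sqrt{1+t^2}-1-\log\tfrac12\big(1+\sqrt{1+t^2}\big).$$

Hence $J(\nu)=-\log(1-a^2)$ for the distribution $\nu$ with mean $a$. If $np_n\sim\theta\log\log n$, the limit points of $(X_1+\dots+X_n)/n$ therefore almost surely form the interval

$$\Big[-\sqrt{1-e^{-1/\theta}},\ \sqrt{1-e^{-1/\theta}}\Big].$$

## 4. Application to simulated annealing

Let $E=S^{\{1,\dots,N\}}$ with $S$ finite. Normalize the energy so that $\min U=0$, and let $\pi_\beta$ be proportional to $e^{-\beta U}$. Let $\Pi_i^\beta$ resample coordinate $i$ from its conditional distribution under $\pi_\beta$ given the other coordinates. One sweep of the Gibbs sampler is

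$$P_\beta:=\Pi_1^\beta\cdots\Pi_N^\beta.$$

Its entries are positive and belong to $\mathscr H$, and its invariant distribution is $\pi_\beta$. The function $U$ of Section 2 is thus the given energy, and $\pi^A$ is uniform on $B(A)$.

It remains to identify $\Phi$. Call two configurations *neighbours* if they differ at one site. Let $\Phi_0(x,y)$ be the minimum, over all paths of neighbours from $x$ to $y$, of the largest energy on the path. The comparison of Gibbs and Metropolis annealing goes back to Chiang and Chow (1992). The proof below uses a standard estimate for products of projections.

**Lemma 5.** $\Phi=\Phi_0$.

**Proof.** Let $x,y$ differ at site $i$ only, and let $h:=h_\beta^{xy}$. Put $f_{N+1}:=h$ and $f_j:=\Pi_j^\beta f_{j+1}$. The $\Pi_j^\beta$ are orthogonal projections in $L^2(\pi_\beta)$, so by (2.2),

$$\sum_{j=1}^N\|f_{j+1}-f_j\|^2=\|h\|^2-\|P_\beta h\|^2\le2\langle h,h-P_\beta h\rangle=2\pi_\beta(y)c_\beta(y,x).$$

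We have $f_i(x)=f_i(y)$, while $h(x)=0$ and $h(y)=1$. Therefore

$$\tfrac12\min\{\pi_\beta(x),\pi_\beta(y)\}\le\|h-f_i\|^2\le2N\pi_\beta(y)c_\beta(y,x).$$

Thus $\Phi(x,y)\le\max\{U(x),U(y)\}$ for neighbours, and (2.4) gives $\Phi\le\Phi_0$.

For the converse, let $x,y$ be arbitrary. We may assume $u:=\Phi_0(x,y)>U(x)$. The set $A:=\{z:\Phi_0(x,z)<u\}$ contains $x$ but not $y$. Counting exits from $A$ during an excursion from $x$ gives

$$\pi_\beta(x)c_\beta(x,y)\le\sum_{z\in A}\pi_\beta(z)P_\beta(z,E\setminus A).$$

A sweep from $A$ to its complement contains a configuration of energy at least $u$. In a sweep started from $\pi_\beta$, each of the $N+1$ configurations has law $\pi_\beta$. The right side is therefore at most $(N+1)\pi_\beta(U\ge u)=O(e^{-\beta u})$, and $\Phi(x,y)\ge u$. □

The barriers $d,g$ and the wells can thus be read off from the energy. We arrive at our main result.

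**Theorem.** *Consider the Gibbs sampler with any nondecreasing schedule $\beta(n)\to\infty$ and any initial distribution.*

(i) *The weak law holds if and only if $(\mathrm H_d)$ and $(\mathrm W_g)$ hold.*

(ii) *The strong law holds if and only if $(\mathrm H_d)$ and $(\mathrm S_g)$ hold.*

(iii) *For a given $f$, $L_nf$ converges almost surely if and only if, for every $r_H$-stable $x$, the means of $f$ over $B(C_{r_S}(x))$ and over $B(C_{r_H}(x))$ agree. Replacing $r_S$ by $r_W$ gives the criterion for convergence in probability. In both cases the limit is the mean of $f$ over $B(R)$.*

(iv) *Under (3.4), the set of limit points of $L_n$ is almost surely $\{J\le1/\theta\}$, with $J$ given by (3.5).*

**Proof.** The kernels satisfy the assumptions of Section 2. Parts (i) and (ii) are the Corollary, part (iii) follows from Propositions 1 and 2, and part (iv) is Proposition 3. □

To compare with Gantert's constants, join $x$ to $y\in G$ by a path of $l\le N$ single-site changes. Its $k$th point has energy at most $U(x)+\Delta\min(k,l-k)$. Hence $d,g\le\lfloor N/2\rfloor\Delta$, and for $\beta(n)=\gamma\log n$ the strong law holds whenever

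$$\gamma\lfloor N/2\rfloor\Delta<1.$$

This includes all $\gamma<2\gamma_0$. For $N\ge2$ no better condition in terms of $N$ and $\Delta$ is possible, even for the weak law. Indeed, the energy $U(x)=\Delta\min(\sum x_i,\,N-\sum x_i)$ on $\{0,1\}^N$ has $g=\lfloor N/2\rfloor\Delta$.

The theorem also holds for the Metropolis dynamics on any finite set. Here $Q$ is a symmetric irreducible kernel, $x\ne y$ are neighbours if $Q(x,y)>0$, and

$$P_\beta(x,y)=Q(x,y)\,e^{-\beta(U(y)-U(x))^+}\qquad(x\ne y).$$

These kernels are irreducible, have entries in $\mathscr H$, and leave $\pi_\beta$ invariant. The first half of the proof of Lemma 5 is replaced by

$$\pi_\beta(x)c_\beta(x,y)\ge\pi_\beta(x)P_\beta(x,y)=Q(x,y)\min\{\pi_\beta(x),\pi_\beta(y)\},$$

and the second half applies with a single step in place of a sweep.
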